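\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Projection Proof of the Bayes--Sard Cubature Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper revisits the theorem that underlies \emph{Bayes--Sard cubature}.
The theorem identifies the posterior of an integral when the integrand is modelled as a Gaussian process plus a regression term whose prior becomes flat.
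The usual proofs compute the posterior under a proper prior and then rearrange it until a limit can be taken.
We show that this computation can be dispensed with.
The error of Sard's rule has the same covariance with the data as an explicit random variable whose variance tends to zero, and the theorem follows because orthogonal projection does not increase variance.
The same argument bounds the distance to the limit and shows that the limit exists precisely when some rule on the given nodes integrates the regression functions exactly.
\end{abstract}

\section{Introduction}

The subject of this paper is the estimation of an integral $I(f^\dagger) \coloneqq \int_D f^\dagger \mathrm{d}\nu$, where $\nu$ is a Borel probability measure on $D \subseteq \R^d$, from finitely many values of $f^\dagger$.
In \emph{Bayesian cubature} \cite{Larkin1972,OHagan1991} the integrand is modelled as a Gaussian process, and the answer is the conditional law of the integral given these values; see \cite{Mahsereci2026} for a survey.
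The \emph{Bayes--Sard cubature} (BSC) method of Karvonen, Oates and S\"{a}rkk\"{a} \cite{KOS2018} adds to the model a random element of a finite-dimensional function space $\pi$, with coefficients $\gamma \sim \mathcal{N}(0,\Sigma)$.
Their main theorem \cite[Thm.\ 2.7]{KOS2018} determines the posterior of the integral as $\Sigma^{-1} \to 0$.
Its mean is a cubature rule that is exact on $\pi$, of the kind introduced by Sard \cite{Sard1949}.
Related constructions go back to \cite{Larkin1974,OHagan1978,Wahba1978}.

The obstacle in the proof is that the Gaussian conditioning formula expresses the posterior variance as a difference of terms that diverge with $\Sigma$.
In \cite{KOS2018} the Woodbury identity is used to expand the pointwise covariance into ten terms, and three Neumann series expansions exhibit the cancellation.
The calculation then has to be repeated for the integral, a step whose details are omitted there.
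The shortest derivation known to us instead conditions in two stages.
One conditions the process for fixed $\gamma$, completes a square to find the posterior of $\gamma$, and combines the two by the laws of total expectation and variance; see \cite[Sec.\ 3.3]{Guo2026} for a recent account and \cite[Sec.\ 2.7]{Rasmussen2006} for the resulting formulae.
One then passes to the limit in a matrix inverse and recognises Sard's weights by block elimination.
Alternatively, the posterior can be rewritten in terms of a block system containing $\Sigma^{-1}$, as is done for the mean in \cite{KOS2018}.
Each route first solves the problem for finite $\Sigma$, and each needs a limiting matrix to be invertible.

This paper argues in the opposite direction: we start from the error of Sard's rule and show that the data carry almost no information about it.
Two of the ingredients are classical.
It is well known in kriging that the error of the best linear unbiased predictor does not involve $\gamma$, and is uncorrelated with every linear combination of the data that does not involve $\gamma$; see \cite[Sec.\ 1.5]{Stein1999} and \cite[Sec.\ 4.5.2]{Pluch2007}.
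Conditioning a Gaussian variable by splitting off an independent residual is also standard \cite{Wilson2021}.
The step that we have not seen elsewhere is a comparison of the error with one linear function of $\Sigma^{-1}\gamma$.\footnote{Up to sign, this function is a directional derivative of the logarithm of the prior density. Testing against such a derivative is the device behind the van Trees inequality \cite{GillLevit1995}.}
It replaces the matrix calculations above by a single inequality.
Our contributions are (i) a short and self-contained proof of \cite[Thm.\ 2.7]{KOS2018}; (ii) explicit bounds that are valid for every $\Sigma$; and (iii) the replacement of its hypothesis on the nodes by one that is necessary and sufficient.
The rates of convergence for a growing number of nodes, which are deduced in \cite[Sec.\ 2.5]{KOS2018} from scattered data approximation theory, are a separate matter and are not treated here.

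\section{Methods}

This section fixes the model, in the notation of \cite{KOS2018}, and then states and proves the theorem.
Proofs of the two extensions in Sec.\ \ref{sec:convergence} are deferred to the supplement.

\subsection{A Bayesian Regression Model}

\subsubsection{Gaussian Process Prior}

\begin{definition}[Prior] \label{def:prior}
Let $p(x) = [p_1(x),\dots,p_Q(x)]$, where the $p_j$ form a basis of a space $\pi$ of $\nu$-integrable functions on $D$.
Given a positive definite $\Sigma \in \R^{Q \times Q}$, the \emph{prior} is the law of
\begin{equation*}
f(x) = g(x) + p(x)\gamma ,
\end{equation*}
where $g$ is a centred Gaussian process with strictly positive definite covariance kernel $k$, and $\gamma \sim \mathcal{N}(0,\Sigma)$ is independent of $g$.
\end{definition}

Write $k_\nu(x) = I(k(\cdot,x))$ and $k_{\nu,\nu} = I(k_\nu)$.
As in \cite{KOS2018}, it is part of the setting that $g$ can be integrated.
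That is, $I(g)$ is centred and jointly Gaussian with $g$, with $\Cov(g(x),I(g)) = k_\nu(x)$ and $\Var(I(g)) = k_{\nu,\nu}$.\footnote{It suffices that $g$ has continuous paths and $\int_D k(x,x)^{1/2} \mathrm{d}\nu(x) < \infty$. Then $I(g)$ is a Bochner integral in the Gaussian Hilbert space spanned by the $g(x)$, and inner products commute with this integral.}

\subsubsection{Gaussian Process Posterior}

Fix a set $X = \{x_1,\dots,x_n\} \subset D$ of distinct nodes, and let $f_X$, $g_X$ and $f_X^\dagger$ be the column vectors of the values of $f$, $g$ and $f^\dagger$ on $X$.
Define the matrices $K_X$, $P_X$ and the row vectors $k_{\nu,X}$, $p_\nu$ by
\begin{equation*}
[K_X]_{ij} = k(x_i,x_j), \qquad [P_X]_{ij} = p_j(x_i), \qquad [k_{\nu,X}]_i = k_\nu(x_i), \qquad [p_\nu]_j = I(p_j).
\end{equation*}
Thus $f_X = g_X + P_X\gamma$ and $I(f) = I(g) + p_\nu\gamma$.

The \emph{posterior} $I(f) \mid \mathcal{D}_X$ is the conditional law of $I(f)$ given $f_X = f_X^\dagger$, taken as usual to depend continuously on $f_X^\dagger$.
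Equivalently, it is the law of the integral of the conditioned process.
We need only one fact about it.
If $I(f) = u^\top f_X + V$ with $u \in \R^n$ and $V$ uncorrelated with $f_X$, then $V$ is independent of $f_X$ by joint Gaussianity, and so
\begin{equation} \label{eqn:residual}
I(f) \mid \mathcal{D}_X \sim \mathcal{N}\big( u^\top f_X^\dagger , \Var(V) \big).
\end{equation}

\begin{definition}[Unisolvency]
The set $X$ is \emph{$\pi$-unisolvent} if no non-zero element of $\pi$ vanishes at all of the nodes; that is, if $P_X v = 0$ implies $v = 0$.
\end{definition}

\subsection{The Bayes--Sard Framework}

The following is \cite[Thm.\ 2.7]{KOS2018}.
No restriction is placed on the way in which the positive definite matrix $\Sigma^{-1}$ approaches zero.

\begin{theorem}[Bayes--Sard cubature; BSC] \label{thm:BSC}
If $X$ is $\pi$-unisolvent, then the system
\begin{equation} \label{eqn:system}
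\begin{bmatrix} K_X & P_X \\ P_X^\top & 0 \end{bmatrix}
\begin{bmatrix} w_k \\ w_\pi \end{bmatrix}
=
\begin{bmatrix} k_{\nu,X}^\top \\ p_\nu^\top \end{bmatrix}
\end{equation}
has a unique solution.
For every $f_X^\dagger$, the posterior $I(f) \mid \mathcal{D}_X$ is Gaussian and, as $\Sigma^{-1} \to 0$, its mean and variance tend to
\begin{equation*}
\mu_X(f^\dagger) = w_k^\top f_X^\dagger
\quad \text{and} \quad
\sigma_X^2 = k_{\nu,\nu} - k_{\nu,X} K_X^{-1} k_{\nu,X}^\top + \big( k_{\nu,X} K_X^{-1} P_X - p_\nu \big) w_\pi .
\end{equation*}
In particular, it converges weakly to $\mathcal{N}(\mu_X(f^\dagger),\sigma_X^2)$.
\end{theorem}

\begin{proof}
A solution $(u,v)$ of the homogeneous system has $u^\top K_X u = -(P_X^\top u)^\top v = 0$.
Hence $u = 0$ and $P_X v = 0$, so that $v = 0$.
Thus Eqn.\ \ref{eqn:system} is uniquely solvable.

Consider the two centred random variables
\begin{equation*}
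R \coloneqq I(f) - w_k^\top f_X \qquad \text{and} \qquad \xi \coloneqq w_\pi^\top \Sigma^{-1} \gamma .
\end{equation*}
By the second row of Eqn.\ \ref{eqn:system}, $\gamma$ cancels from $R$, leaving $R = I(g) - w_k^\top g_X$.
By the first row,
\begin{equation} \label{eqn:same}
\Cov(f_X,R) = k_{\nu,X}^\top - K_X w_k = P_X w_\pi = \Cov(f_X,\xi).
\end{equation}
Therefore $R$ and $\xi$ have the same orthogonal projection in $L^2$, say $a_\Sigma^\top f_X$, onto the span of $f(x_1),\dots,f(x_n)$.
As $f_X$ is the sum of $g_X$ and an independent vector, and projection does not increase variance,
\begin{equation} \label{eqn:key}
a_\Sigma^\top K_X a_\Sigma \leq \Var(a_\Sigma^\top f_X) \leq \Var(\xi) = w_\pi^\top \Sigma^{-1} w_\pi \longrightarrow 0 .
\end{equation}
In particular $a_\Sigma \to 0$.
The residual $V = R - a_\Sigma^\top f_X$ is uncorrelated with $f_X$, so Eqn.\ \ref{eqn:residual} gives
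\begin{equation} \label{eqn:posterior}
I(f) \mid \mathcal{D}_X \sim \mathcal{N}\big( (w_k + a_\Sigma)^\top f_X^\dagger , \; \Var(R) - \Var(a_\Sigma^\top f_X) \big).
\end{equation}
By Eqn.\ \ref{eqn:key}, the mean tends to $w_k^\top f_X^\dagger$ and the variance tends to
\begin{equation} \label{eqn:variance}
\Var(R) = k_{\nu,\nu} - 2 k_{\nu,X} w_k + w_k^\top K_X w_k = k_{\nu,\nu} - k_{\nu,X} w_k - p_\nu w_\pi ,
\end{equation}
where the last step uses both rows of Eqn.\ \ref{eqn:system}.
Substituting $w_k = K_X^{-1}(k_{\nu,X}^\top - P_X w_\pi)$ gives $\sigma_X^2$.
\end{proof}

No divergent terms arise, because subtracting a rule that is exact on $\pi$ removes $\gamma$ before any conditioning takes place.

\begin{remark}[Flat prior limit of the process]
In \cite{KOS2018} the pointwise limits of the posterior mean and covariance of $f$ are established first, as their Thm.\ 2.5.
Here they are special cases.
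The choice $\nu = \delta_x$ gives the limiting mean and variance of $f(x)$, and $\nu = (\delta_x + \delta_{x'})/2$ then gives the limiting covariance by polarisation.
\end{remark}

\subsection{Reproduction of Classical Cubature Rules}

The results of \cite[Secs.\ 2.2 and 2.4]{KOS2018} on classical rules can be read off from the proof.
The second row of Eqn.\ \ref{eqn:system} says that $\mu_X$ is exact on $\pi$.
The middle expression in Eqn.\ \ref{eqn:variance} is the square of the \emph{worst-case error} $e_k(X,w_k)$ of the rule over the unit ball of the reproducing kernel Hilbert space of $k$ \cite[Cor.\ 3.6]{Oettershagen2017}.
Hence $\sigma_X = e_k(X,w_k)$, whatever the dimension of $\pi$; see also \cite[Sec.\ 3.1]{KSO2019} for the worst-case interpretation of BSC.

When $Q = n$, exactness alone forces $w_k^\top = p_\nu P_X^{-1}$, and we recover \cite[Thm.\ 2.9]{KOS2018}.
If $\nu(X) = 0$, every weight vector $w \in \R^n$ arises in this way.
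Indeed, adapting the construction in \cite[Cor.\ 2.10]{KOS2018}, take $p_i = \mathbf{1}_{\{x_i\}} + w_i \mathbf{1}_{D \setminus X}$, so that $P_X$ is the identity and $p_\nu = w^\top$.

\subsection{Convergence to the Flat Prior Limit} \label{sec:convergence}

This section records two further consequences of the argument.
Let $\mu_{X,\Sigma}(f^\dagger)$ and $\sigma_{X,\Sigma}^2$ be the posterior mean and variance for a given $\Sigma$.
Since the inequalities in Eqn.\ \ref{eqn:key} are not asymptotic, they show how close these quantities are to their limits:

\begin{proposition}[Distance to the limit] \label{prop:rate}
Let $X$ be $\pi$-unisolvent, and write $f_X^\dagger = K_X \alpha + P_X \beta$ with $P_X^\top \alpha = 0$.
Then, for every positive definite $\Sigma$,
\begin{equation*}
0 \leq \sigma_X^2 - \sigma_{X,\Sigma}^2 \leq w_\pi^\top \Sigma^{-1} w_\pi ,
\qquad
\big| \mu_{X,\Sigma}(f^\dagger) - \mu_X(f^\dagger) \big|^2 \leq \big( w_\pi^\top \Sigma^{-1} w_\pi \big) \big( \beta^\top \Sigma^{-1} \beta \big).
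\end{equation*}
\end{proposition}

Unisolvency entered the proof of Thm.\ \ref{thm:BSC} only to produce a solution of Eqn.\ \ref{eqn:system}.
It can therefore be weakened to the condition known in the theory of linear models as \emph{estimability} of $p_\nu \gamma$ \cite[Ch.\ 4]{Rao1973}:

\begin{proposition}[Existence of the limit] \label{prop:existence}
Let $X$ be any set of $n$ distinct nodes.
If some cubature rule on $X$ is exact on $\pi$, then Eqn.\ \ref{eqn:system} is solvable and the limits in Thm.\ \ref{thm:BSC} hold with any solution.
Otherwise $\sigma_{X,\Sigma}^2 \to \infty$ as $\Sigma^{-1} \to 0$.
\end{proposition}

\begin{example}[Gaussian quadrature]
Let $\nu$ be uniform on $[-1,1]$, let $X$ consist of the $n$ Gauss--Legendre nodes, and let $\pi$ be the polynomials of degree at most $2n-1$.
Here $Q = 2n > n$, so $X$ is not unisolvent, and both $P_X^\top K_X^{-1} P_X$ and the matrix in Eqn.\ \ref{eqn:system} are singular.
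Nevertheless the Gauss--Legendre rule is exact on $\pi$, and it is the only such rule on $X$.
The flat prior limit thus exists, with this rule as its mean and the worst-case error of the rule as its standard deviation.
\end{example}

\section{Conclusion}

This paper derived the Bayes--Sard cubature theorem from one covariance identity, Eqn.\ \ref{eqn:same}.
The two rows of the Bayes--Sard system have distinct roles in the proof.
The second removes the regression coefficients from the cubature error, and the first makes that error asymptotically independent of the data.
Because no limit of inverse matrices is taken, the argument also gives bounds for proper priors (Prop.\ \ref{prop:rate}) and covers every node set for which the limit exists (Prop.\ \ref{prop:existence}).
Throughout, the kernel was fixed; a kernel whose parameters are estimated in a way that depends on $\Sigma$ would need a further argument.

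\appendix

\bigskip
\begin{center}
{\Large \textbf{Supplementary Material}}
\end{center}

\section{Proof of Results in the Main Text}

Nothing in this supplement is needed for Thm.\ \ref{thm:BSC}.
We keep the notation of its proof and note that, by Eqn.\ \ref{eqn:same}, the normal equations of the projection are
\begin{equation} \label{eqn:normal}
K_X a_\Sigma + P_X \Sigma P_X^\top a_\Sigma = P_X w_\pi .
\end{equation}

\begin{proof}[Proof of Prop.\ \ref{prop:rate}]
The bounds on the variance follow from Eqns.\ \ref{eqn:key} and \ref{eqn:posterior}.
The pair $(\alpha,\beta)$ exists because the matrix in Eqn.\ \ref{eqn:system} is invertible.
Multiplying Eqn.\ \ref{eqn:normal} by $\alpha^\top$ gives $\alpha^\top K_X a_\Sigma = 0$, and so
\begin{equation*}
\mu_{X,\Sigma}(f^\dagger) - \mu_X(f^\dagger) = a_\Sigma^\top f_X^\dagger = a_\Sigma^\top P_X \beta = \Cov\big( a_\Sigma^\top f_X , \, \beta^\top \Sigma^{-1} \gamma \big).
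\end{equation*}
The Cauchy--Schwarz inequality and Eqn.\ \ref{eqn:key} complete the proof.
\end{proof}

\begin{proof}[Proof of Prop.\ \ref{prop:existence}]
The matrix in Eqn.\ \ref{eqn:system} is symmetric.
By the first step in the proof of Thm.\ \ref{thm:BSC}, its null space is $\{(0,v) : P_X v = 0\}$.
Suppose that $w$ is exact on $\pi$, so that $p_\nu = w^\top P_X$.
Then the right-hand side of Eqn.\ \ref{eqn:system} is orthogonal to the null space, and a solution exists.
The rest of the proof of Thm.\ \ref{thm:BSC} applies to any solution without change.

If there is no exact rule, then $p_\nu$ is not in the row space of $P_X$, and there is a $v$ with $P_X v = 0$ and $p_\nu v = 1$.
The variable $\zeta = v^\top \Sigma^{-1} \gamma$ satisfies $\Cov(f_X,\zeta) = 0$ and $\Cov(I(f),\zeta) = 1$.
Let $V$ be the residual of $I(f)$ after projection onto the span of the $f(x_i)$, so that $\sigma_{X,\Sigma}^2 = \Var(V)$ by Eqn.\ \ref{eqn:residual}.
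Then
\begin{equation*}
1 = \Cov(V,\zeta)^2 \leq \sigma_{X,\Sigma}^2 \; v^\top \Sigma^{-1} v ,
\end{equation*}
which forces $\sigma_{X,\Sigma}^2 \to \infty$.
\end{proof}

\section{A Non-Zero Prior Mean}

The supplement of \cite{KOS2018} also allows $\gamma$ to have a non-zero mean, and this case follows by translation.
Let $X$ be $\pi$-unisolvent and let $\gamma \sim \mathcal{N}(m,\Sigma)$.
Applying Eqn.\ \ref{eqn:posterior} to $f - p(\cdot)m$ shows that the posterior variance is unchanged and that the posterior mean is
\begin{equation*}
p_\nu m + (w_k + a_\Sigma)^\top (f_X^\dagger - P_X m) = (w_k + a_\Sigma)^\top f_X^\dagger - a_\Sigma^\top P_X m .
\end{equation*}
For a fixed mean $m = \eta$ this tends to $w_k^\top f_X^\dagger$, so the prior mean is forgotten in the limit.

The limit stated in the supplement of \cite{KOS2018} is instead $w_k^\top f_X^\dagger - w_\pi^\top \eta$.
The extra term comes from the entry $-\eta$ on the right-hand side of their Eqn.\ A3, which for a prior mean $\eta$ should be $-\Sigma^{-1}\eta$.
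Their main text, where $\eta = 0$, is unaffected.
The stated formula is correct when $m = \Sigma\eta$, and our argument covers that reading too.
Since $a_\Sigma \to 0$ and $P_X$ is injective, Eqn.\ \ref{eqn:normal} gives $\Sigma P_X^\top a_\Sigma \to w_\pi$, and hence $a_\Sigma^\top P_X \Sigma \eta \to w_\pi^\top \eta$.

\end{document}
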